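# Every Constant in [0, log e] Is the Limiting Redundancy of a Countable-Alphabet Singular Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic code lets a sender who observes $X$ convey an exact sample from $P_{Y\mid X}$. For $n$ copies of a singular channel, bits-back rejection sampling exceeds the mutual information by $O(\log\log n)$ bits. Later work lowered this redundancy to at most $\log e$, with cost measured by conditional entropy. We ask which limits the optimal redundancy can have.

We show that every $t\in[0,\log e]$ is the limit for some singular channel on countable alphabets with finite entropy, and that finite alphabets give a dense set of limits. Both statements also hold with cost measured by expected prefix-free codelength.

Our building block is the channel that outputs a random point on a random line in $\mathbb F_q^2$. Its optimal entropy redundancy is $\log(eq)/q+O(q^{-2}\log q)$ uniformly in $n$, and a sampler based on Gaussian elimination attains this estimate.

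## I. Introduction

Let $X,Y\sim P_{X,Y}$, and call this joint law a *channel* $W$. In channel simulation, a sender who sees $X$ must make a receiver output a sample from $P_{Y\mid X}$. They use a *stochastic code*, which consists of

- common randomness $Z$, independent of $X$;
- an encoder $\mathrm{enc}(x,z)$, whose binary codewords form a prefix-free set for each $z$;
- a decoder whose output $Y=\mathrm{dec}(\mathrm{enc}(X,Z),Z)$ has the prescribed joint law with $X$.

Every such code obeys $I[X;Y]\le \mathbb H[Y\mid Z]\le \mathbb E|\mathrm{enc}(X,Z)|$. Optimising over codes gives two notions of redundancy:

$$
r_{\rm ent}(W)=\inf \mathbb H[Y\mid Z]-I[X;Y],\qquad r_{\rm len}(W)=\inf\mathbb E|\mathrm{enc}(X,Z)|-I[X;Y].
$$

They satisfy $0\le r_{\rm ent}\le r_{\rm len}\le r_{\rm ent}+1$, and both grow at most logarithmically in the mutual information [1], [2].

Write $W^n$ for $n$ independent copies of $W$. Sriramu and Wagner [3] found that the redundancy of $W^n$ depends on whether $W$ is *singular* (Definition 1). Under regularity conditions, it is $(\frac12+o(1))\log n$ for non-singular channels and $o(\log n)$ for singular ones [3], [4]. Flamich and Hill [5] explained the singular case through their bits-back rejection sampler (BBRS), whose analysis gives $O(\log\log n)$.

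Hill et al. [6] then removed the growing term for bounded density ratios. Flamich et al. [7, Thm. 1 and Prop. 3] and Li [8] lifted the boundedness assumption. Thus every singular channel with finite mutual information satisfies

$$
0\le r_{\rm ent}(W^n)\le\log e\qquad\text{for all }n. \tag{1}
$$

The erasure channel attains the lower end of (1), and the finite channels that attain it for $n=1$ are characterised in [7, Prop. 6]. The upper end is the limiting excess entropy of the geometric index produced by independent proposals. One might therefore expect a dichotomy: either one copy can be simulated without loss, or the losses accumulate with $n$ until independent proposals are optimal. To our knowledge, no fixed singular channel has been shown to have a limit strictly between the two ends.

This paper shows that every value in (1) occurs as a limit. We proceed in three steps.

1. **Losses need not accumulate.** Let $\Lambda_q$ output a uniform point on a uniformly random line in $\mathbb F_q^2$. Theorem 6 gives, uniformly in $n\ge1$,
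$$r_{\rm ent}(\Lambda_q^n)=\frac{\log(eq)}{q}+O\Big(\frac{\log q}{q^2}\Big).$$
2. **Adaptive composition makes them accumulate.** If each sampled point determines which line is used next, the one-shot entropy redundancy tends to $\log e$ with the number of steps, for every $q\ge3$ (Theorem 8).
3. **The limit can be tuned.** Each $t\in[0,\log e]$ is the limit of $r_{\rm ent}(W^n)$ for a singular $W$ on countable alphabets, and finite alphabets come arbitrarily close. The same is true of $r_{\rm len}$, possibly with different channels (Theorem 10).

We borrow several ideas. Zhao and Li [9] combined rejection sampling with linear codes to simulate additive exchangeable noise. Encoding by solving a random linear system is familiar from defective memories and erasure quantisation [10], [11]. Our lower bounds end with the majorisation argument used in [8, Thm. 10].

### A. Notation

Logarithms are binary, $(a)_+=\max\{a,0\}$, and $q$ is a prime power. Except in (1) and Corollary 11, channels have countable alphabets, no letters of probability zero, and $\mathbb H[X,Y]<\infty$. We write $I(W)=I[X;Y]$, and $V\times W$ for the independent product of two channels. The noiseless channel carrying one fair bit is $N$.

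A *representation* of $W$ is a pair $(Z,f)$ with $Z$ independent of $X$ and $(X,f(X,Z))\sim P_{X,Y}$. We then write $Y=f(X,Z)$. The infimum defining $r_{\rm ent}$ may equally be taken over representations.

## II. Background

We need three tools: singularity, a converse based on hitting probabilities, and a way of accounting for codelength that comes from bits-back coding.

### A. Singular Channels

**Definition 1** (Singular channel [3]). A channel is singular if there is a function $g$ with $P_{Y\mid X}(y\mid x)=g(y)P_Y(y)$ whenever $P_{X,Y}(x,y)>0$.

Let $B_x$ be the support of $P_{Y\mid X=x}$. Averaging the defining identity over $x$ gives

$$
\mathbb P[y\in B_X]=1/g(y). \tag{2}
$$

Also $I(W)=\mathbb E\log g(Y)$. Products of singular channels are singular, and their functions $g$ multiply.

### B. Hitting Probabilities

The output on input $x$ must lie in $B_x$. It therefore has large entropy if small sets of outputs rarely meet $B_X$.

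**Lemma 1.** *Consider a channel on finite alphabets and a finitely supported probability vector $p_1\ge p_2\ge\cdots$. Suppose every set $C$ of outputs satisfies*
$$\mathbb P[C\cap B_X\neq\emptyset]\le p_1+\dots+p_{|C|}.$$
*Then every representation has $\mathbb H[Y\mid Z]\ge\mathbb H[p]$.*

*Proof.* For almost every $z$, we have $f(x,z)\in B_x$ for all $x$. By independence, $\mathbb P[Y\in C\mid Z=z]\le\mathbb P[C\cap B_X\ne\emptyset]$. Hence $p$ majorises $P_{Y\mid Z=z}$, and entropy is Schur-concave. ∎

### C. Bits-Back Coding and the Kraft Inequality

A bits-back encoder [12], [5] starts with a string $S$ of $d$ fair bits, independent of $(X,Z)$. It sends a prefix-free codeword from which the decoder recovers both $Y$ and $S$. Its *net length* is the codeword length minus $d$. Net lengths can be negative, and they need only satisfy the Kraft inequality on average over $S$. This suggests the following definition.

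**Definition 2** (Scheme). Fix $\mathbb D\in\{\mathbb R,\mathbb Z\}$. A scheme $\sigma$ for $W$ is a representation $(Z,f)$ together with measurable lengths $\ell(y,z)\in\mathbb D\cup\{\infty\}$. Its *mass*, which we require to be finite, and its *cost* are

$$
\kappa(\sigma)=\mathbb E\sum_y2^{-\ell(y,Z)},\qquad c(\sigma)=\mathbb E[\ell(Y,Z)]-I(W).
$$

We set
$$\rho(W)=\inf\{c(\sigma):\kappa(\sigma)\le1\},\qquad \rho^\infty(W)=\sup_n\rho(W^n).$$

Finite mass makes the negative part of $\ell(Y,Z)$ integrable, so the cost is well defined. Applying Jensen's inequality to the logarithm of $2^{-\ell(Y,Z)}/P_{Y\mid Z}(Y\mid Z)$ gives

$$
c(\sigma)\ge \mathbb H[Y\mid Z]-I(W)-\log\kappa(\sigma)\ge-\log\kappa(\sigma). \tag{3}
$$

A stochastic code yields a scheme of mass at most one: let $\ell(y,z)$ be the length of the shortest codeword that decodes to $y$. Consequently,

$$
r_{\rm ent}(W)\le\rho(W)\le r_{\rm len}(W). \tag{4}
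$$

For $\mathbb D=\mathbb R$, the choice $\ell=-\log P_{Y\mid Z}$ shows that $\rho=r_{\rm ent}$. A bits-back code also yields a scheme of mass at most one, with randomness $(Z,S)$ and net lengths. Thus $\rho$ is a lower bound on net redundancy too.

Call a channel *admissible* if it is singular and $\log g$ takes values in $\mathbb D$. Call a singular channel $V$ a *factor* of $W$ if, up to renaming letters, $W=V\times V'$ with $V'$ admissible.

The *labelled mixture* of singular channels $W_i$ with weights $\pi_i$ is defined as follows. Draw $J\sim\pi$ and $(X,Y)\sim W_J$, and take $(J,X)$ as input and $(J,Y)$ as output. It is singular, with $g(i,y)=g_i(y)/\pi_i$.

The next three lemmas are proved in the appendices.

**Lemma 2** (Factors). *If $V$ is a factor of $W$, then $\rho(V)\le\rho(W)$. In particular, for admissible $W$, the sequence $\rho(W^n)$ is nondecreasing with limit $\rho^\infty(W)$.*

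**Lemma 3** (Mixtures). *Let $W$ be a labelled mixture of admissible channels $W_i$, with $\log\pi_i\in\mathbb D$. Then $\rho(W)\le\sup_i\rho(W_i)$. If $V$ is a factor of $W_J$ with probability at least $1-p$, then $\rho(V)\le\rho(W)+4p$.*

**Lemma 4** (From schemes to codes). *Let $r=r_{\rm ent}$ if $\mathbb D=\mathbb R$, and $r=r_{\rm len}$ if $\mathbb D=\mathbb Z$. For admissible $W$, we have $r((W\times N)^n)\to\rho^\infty(W)$.*

## III. Rejection Sampling with Affine Codes

The plane $\mathbb F_q^2$ has $q(q+1)$ affine lines. Each has $q$ points, each point lies on $q+1$ lines, and two distinct points lie on exactly one line. In the *line channel* $\Lambda_q$, the input is a uniformly random line and the output is a uniformly random point on it. This channel is singular with $g\equiv q$.

Our sampler proposes a whole affine code in each round. The code has $q^n$ codewords, counted with multiplicity, so on average one of them is a valid output for $\Lambda_q^n$. With independent codewords, a round would fail with probability about $1/e$. For an affine code, the number of valid codewords is zero or a power of $q$, which will force the failure probability below $1/q$.

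Given lines $x_1,\dots,x_n$, write

$$
x_1\times\dots\times x_n=\{y\in\mathbb F_q^{2n}:Ay=b\},
$$

where $A$ is an $n\times2n$ matrix of rank $n$. The common randomness consists of independent uniform matrices $G_j\in\mathbb F_q^{2n\times n}$ and vectors $v_j\in\mathbb F_q^{2n}$, for $j\ge1$. The procedure is:

1. The encoder finds the first index $J$ for which $AG_Ju=b-Av_J$ is solvable.
2. It computes a solution $U\in\mathbb F_q^n$ by a fixed Gaussian elimination rule and sends $(J,U)$.
3. The decoder outputs $G_JU+v_J$.

### A. Rate Analysis of the Sampler

**Lemma 5.** *For every tuple of lines, the output is uniform on $x_1\times\dots\times x_n$, and $\mathbb E[J-1]\le1/(q-1)$. In particular, the sampler uses $O(n^3)$ field operations in expectation. If $q$ is a power of two, then $(J,U)$ has a prefix-free encoding whose expected length, for every input, is at most $n\log q+\eta_q$, where*
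$$\eta_q=\frac{\log q+3}{q-1}.$$

*Proof.* **Number of rounds.** As $A$ has rank $n$, the square matrix $AG_j$ and the vector $b-Av_j$ are independent and uniform. Let $\xi=|\ker AG_j|$. Given $G_j$, round $j$ succeeds with probability $1/\xi$. Each nonzero vector lies in the kernel with probability $q^{-n}$, so $\mathbb E\xi<2$. Since $\xi\in\{1,q,q^2,\dots\}$,

$$
\frac1\xi-\Big(1-\frac{\xi-1}{q}\Big)=\frac{(\xi-1)(\xi-q)}{q\xi}\ge0.
$$

Taking expectations, each round succeeds with probability at least $1-1/q$. The rounds are independent, so $\mathbb E[J-1]\le 1/(q-1)$.

**Correctness.** The output solves $Ay=b$. Adding a fixed $w\in\ker A$ to every $v_j$ preserves the law of the common randomness, leaves $(J,U)$ unchanged, and shifts the output by $w$. The output law is therefore invariant under $\ker A$, and hence uniform on the solution set.

**Codelength.** Add to the common randomness an independent uniform two-element set $E\subseteq\mathbb F_q$. Give $(j,u)$ the length

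$$
n\log q+\begin{cases}\mathbf 1[u_1\in E],&j=1,\\ \log q+j-1,&j\ge2.\end{cases}
$$

The two cases have Kraft sums $1-1/q$ and $1/q$, so a prefix-free code with these lengths exists. Its expected excess over $n\log q$ is at most $2/q+(\log q+1)\mathbb E[J-1]\le\eta_q$. ∎

For the converse we use the theorem of Jamison [13] and Brouwer and Schrijver [14]: *a set meeting every line of $\mathbb F_q^2$ has at least $2q-1$ points.*

**Theorem 6** (Redundancy of the line channel). *For every prime power $q$ and every $n\ge1$,*

$$
\frac{q-1}{q+1}\Big(\log\frac{q+1}{q}+\frac{\log(q+1)}{q}\Big)\le r_{\rm ent}(\Lambda_q^n)\le\log\frac q{q-1}+\frac{\log q}{q-1}. \tag{5}
$$

*The lower bound is an equality for $n=1$, and the sampler above achieves the upper bound. Both bounds equal $\log(eq)/q+O(q^{-2}\log q)$.*

*Proof.* **Upper bound.** The sampler has $\mathbb H[Y^n\mid Z]\le n\log q+\mathbb H[J]$. Bound $\mathbb H[J]$ by its cross-entropy with the distribution $(1-1/q)q^{-(j-1)}$, and apply Lemma 5.

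**Lower bound.** By Lemma 2 with $\mathbb D=\mathbb R$, it suffices to treat $n=1$. Let $C$ consist of $i\ge1$ points. Its first point lies on $q+1$ lines, and each further point adds at most $q$ new lines. Thus $C$ meets at most $1+iq$ lines.

Adding one point from each missed line turns $C$ into a set meeting all lines. By the blocking theorem, $C$ misses at least $2q-1-i$ lines, so it meets at most $q^2+1+(i-q)$.

Using the first bound for $i\le q$ and the second for $q<i\le 2q-1$, Lemma 1 applies with

$$
p=\frac1{q(q+1)}\big(q+1,\underbrace{q,\dots,q}_{q-1},\underbrace{1,\dots,1}_{q-1}\big).
$$

The quantity $\mathbb H[p]-\log q$ is the left side of (5).

**Equality for $n=1$.** Let $Z$ specify a uniform line $x_0$, and an independent uniform marked point on each line of its parallel class, including $x_0$. If $X$ is in this class, output its marked point. Otherwise, output the point $X\cap x_0$. Given $X$, the output is uniform on $X$. Given $Z$, its probability vector is $p$. ∎

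For every $q\ge3$, the limit of $r_{\rm ent}(\Lambda_q^n)$ thus lies strictly between $0$ and $\log e\approx1.443$. For $q=3$, a channel with twelve inputs and nine outputs, it lies in $[0.54,1.38]$. For $q=256$, the redundancy lies in $[0.0366,0.0371]$ at every blocklength. In comparison, the ring toss code [6] describes its index on this channel by a geometric distribution of mean $q^n$, whose entropy exceeds $n\log q$ by $\log e-o(1)$.

## IV. Tree Channels

We now let each sampled point select the next line. The input of the *tree channel* $T_{q,L}$ is a family $(X_v)$ of independent uniform lines, indexed by all words $v$ of length less than $L$ over the alphabet $\mathbb F_q^2$. The output $(Y_1,\dots,Y_L)$ is generated in order, with $Y_{j+1}$ uniform on the line $X_{Y_1\cdots Y_j}$.

Given the input, the output is uniform on a set of $q^L$ words. Each word belongs to this set with probability $q^{-L}$. Hence $T_{q,L}$ is singular, with $g\equiv q^L$ and mutual information $L\log q$. The channel $T_{q,0}$ is trivial, and $T_{q,1}=\Lambda_q$.

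### A. Rate Analysis of Tree Channels

We shall show that no codebook does much better than independent proposals on a deep tree. The following inequality measures the loss at one level.

**Lemma 7.** *Let $q\ge3$ and $k\ge2$, and let $a_y\in[0,1]$ for $y\in\mathbb F_q^2$. For a uniform line $X$, put $F=\prod_{y\in X}(1-a_y)$. Then*

$$
1-(\mathbb EF^k)^{1/k}\le\frac1q\sum_ya_y-\frac1{3q(q+1)}\sum_ya_y^2 .
$$

*Proof.* Let $o$ maximise $a_y$, and set $b=a_o$ and $R=\sum_{y\ne o}a_y$. Then $\sum_ya_y^2\le b^2+bR$. Put $S=\sum_{y\in X}a_y$, so that $\mathbb ES=q^{-1}\sum_ya_y$.

**Loss from collisions.** We always have $F\ge1-S$. When $o\in X$, we have the stronger bound
$$F\ge(1-b)(1-S+b)=1-S+b(S-b).$$
The lines through $o$ partition the other points, so

$$
\mathbb EF\ge1-\mathbb ES+\frac{bR}{q(q+1)}. \tag{6}
$$

**Loss from fluctuations.** Since $0\le F\le1$,
$$(\mathbb EF^k)^{1/k}\ge(\mathbb EF^2)^{1/2}\ge\mathbb EF+\tfrac12\operatorname{Var}F.$$
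On the event $o\in X$, which has probability $1/q$, we have $F\le1-b$. On its complement, $F\ge1-R$. The variance of the conditional mean therefore gives

$$
\operatorname{Var}F\ge\frac{q-1}{q^2}(b-R)_+^2\ge\frac{2(b-R)_+^2}{q(q+1)}, \tag{7}
$$

where the last step uses $q\ge3$.

**Combining the losses.** By (6) and (7), it remains to check that
$$3\big(bR+(b-R)_+^2\big)\ge b^2+bR.$$
This is immediate for $R\ge b$. For $R<b$, the difference of the two sides is $2(b-R)^2+R^2$. ∎

**Theorem 8** (One-shot converse for tree channels). *Let $q\ge3$, and let $L\ge0$ and $k\ge2$ be integers. Put*
$$\theta=\frac{2}{3(q+1)(k-1)},\qquad \beta=1+(k-1)e^{-\theta L}.$$
*Then*
$$
r_{\rm ent}(T_{q,L})\ge\Big(1-\frac1k\Big)\log e-\log\beta .
$$
*In particular, $r_{\rm ent}(T_{q,L})\to\log e$ as $L\to\infty$ with $q$ fixed.*

*Proof.* Fix a set $C$ of output words, and put $\lambda=|C|q^{-L}$. We first bound the probability that $C$ meets $B_X$.

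**A recursion.** For a word $v$ of length $j\le L$, let $h_v$ be the probability that some $y\in C$ extends $v$ and satisfies $y_{i+1}\in X_{y_1\cdots y_i}$ for all $j\le i<L$. At the root, $h_\varnothing=\mathbb P[C\cap B_X\ne\emptyset]$. At the leaves, $h_v=\mathbf 1[v\in C]$.

For $j<L$, the line $X_v$ and the subtrees rooted at the children of $v$ are mutually independent. Hence

$$
1-h_v=\mathbb E\prod_{y\in X_v}(1-h_{vy}). \tag{8}
$$

For every $j\le L$, the union bound also gives

$$
q^{-j}\sum_{|v|=j}h_v\le q^{-j}\,|C|\,q^{-(L-j)}=\lambda. \tag{9}
$$

**A contraction.** Define

$$
a_v=1-(1-h_v)^{1/k},\qquad \mu_j=q^{-j}\sum_{|v|=j}a_v,\qquad \tau_j=q^{-j}\sum_{|v|=j}a_v^2 .
$$

By (8), $a_v$ is the left side of Lemma 7 for the weights $(a_{vy})_y$. Summing that lemma over words of length $j-1$ yields

$$
\mu_{j-1}\le\mu_j-\frac{\tau_j}{3(q+1)}. \tag{10}
$$

Bonferroni's inequality gives $h_v=1-(1-a_v)^k\ge ka_v-\binom k2a_v^2$. Together with (9), this shows that $\binom k2\tau_j\ge k\mu_j-\lambda$. Substituting in (10),

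$$
k\mu_{j-1}-\lambda\le(1-\theta)(k\mu_j-\lambda).
$$

Now $0<\theta<1$, $\mu_L=\lambda$ and $\mu_0=a_\varnothing$. Iterating gives $ka_\varnothing\le\beta\lambda$, and therefore

$$
\mathbb P[C\cap B_X\ne\emptyset]\le\Psi(\lambda),\qquad\text{where }\ \Psi(\lambda)=1-(1-\beta\lambda/k)_+^k . \tag{11}
$$

**From hitting probabilities to entropy.** The function $\Psi$ is a distribution function on $[0,\infty)$, with nonincreasing density $\psi(\lambda)=\beta(1-\beta\lambda/k)_+^{k-1}$. Put $M=q^L$. By (11), Lemma 1 applies with $p_i=\Psi(i/M)-\Psi((i-1)/M)$. Jensen's inequality for $-u\log u$ on each interval of length $1/M$ gives

$$
\mathbb H[p]-\log M\ge-\int_0^\infty\psi\log\psi\,d\lambda
=-\int_0^1\log\big(\beta u^{1-1/k}\big)\,du
=\Big(1-\frac1k\Big)\log e-\log\beta,
$$

where we substituted $u=1-\Psi(\lambda)$. This proves the bound. Letting $L\to\infty$ and then $k\to\infty$, and using (1), proves the limit. ∎

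## V. The Set of Limiting Redundancies

One level of a tree adds little redundancy, however many copies we simulate, whereas many levels force a redundancy of nearly $\log e$. We can therefore stop close to any target below $\log e$.

In this section $q\ge4$ is a power of two, so tree channels are admissible for both choices of $\mathbb D$.

**Lemma 9** (Tuning). *Let $V$ be admissible, and suppose $\rho^\infty(V)\le s<\log e$. Then some $L\ge0$ satisfies*
$$s-\eta_q<\rho^\infty(V\times T_{q,L})\le s.$$

*Proof.* Write $u_L=\rho^\infty(V\times T_{q,L})$. We first show that

$$
u_{L+1}\le u_L+\eta_q. \tag{12}
$$

Take a scheme of mass at most one for $(V\times T_{q,L})^n$. Given an input of $(V\times T_{q,L+1})^n$, use this scheme to generate the outputs of $V^n$ and the first $L$ points in each of the $n$ trees. These points select one further line in each tree.

Run the sampler of Section III on these $n$ lines, with fresh common randomness. It is exact for every tuple of lines, so the combined output has the correct conditional law. Add to the old length the length of the shortest codeword from Lemma 5 that decodes to the new $n$ points.

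The Kraft sums multiply, so the mass is still at most one. The expected length grows by at most $n\log q+\eta_q$, and the mutual information grows by exactly $n\log q$. Taking the infimum over schemes and then the supremum over $n$ proves (12).

By assumption, $u_0\le s$. By Lemma 2, (4) and Theorem 8,
$$u_L\ge\rho(T_{q,L})\ge r_{\rm ent}(T_{q,L})>s$$
for large $L$. Take the least $L\ge0$ with $u_{L+1}>s$. Then $u_L\le s$, and (12) gives $u_L>s-\eta_q$. ∎

**Theorem 10** (Every constant occurs). *Fix $r\in\{r_{\rm ent},r_{\rm len}\}$ and $t\in[0,\log e]$.*

1. *For every $\varepsilon>0$, there is a singular channel $W$ on finite alphabets, with constant $g$, such that $r(W^n)$ converges and $|r(W^n)-t|\le\varepsilon$ for all $n\ge1$.*
2. *There is a singular channel $W$ on countable alphabets, with $\mathbb H[X,Y]\le5$, such that $r(W^n)\to t$.*

*Proof.* Choose $\mathbb D$ to match $r$ as in Lemma 4.

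**Successive approximation.** Put $s_j=(1-2^{-j})t$ and $q_j=2^{j+1}$, and let $V_0$ be the trivial channel. Repeated use of Lemma 9 gives channels $V_j=V_{j-1}\times T_{q_j,L_j}$, for $j\ge1$, with

$$
s_j-\eta_{q_j}<\rho^\infty(V_j)\le s_j\le t. \tag{13}
$$

Thus $\rho^\infty(V_j)\to t$. Each $V_j$ has finite alphabets and constant $g$, and is a factor of all the later ones.

**Finite alphabets.** Choose $j$ with $|\rho^\infty(V_j)-t|\le\varepsilon/2$. Lemma 4 gives $r((V_j\times N)^n)\to\rho^\infty(V_j)$. Hence $W=(V_j\times N)^m$ satisfies the first claim for all sufficiently large $m$.

**Countable alphabets.** For $i\ge1$, let $j(i)$ be the largest $j\le i$ for which $V_j$ has joint entropy at most $i$. Then $j(i)\to\infty$. Let $U$ be the labelled mixture of the channels $V_{j(i)}$ with weights $2^{-i}$. It is admissible, and its joint entropy is at most $2+\sum_ii2^{-i}=4$.

The channel $U^n$ is a labelled mixture of the products

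$$
V_{j(i_1)}\times\dots\times V_{j(i_n)}. \tag{14}
$$

Each of these is a factor of $V_j^n$ for some $j$. Lemmas 2 and 3 and (13) therefore give $\rho(U^n)\le t$.

Conversely, fix $j$ and $m$. The channel $V_j^m$ is a factor of (14) whenever at least $m$ of the $n$ labels $i$ satisfy $j(i)\ge j$. The labels are i.i.d., and each satisfies this with positive probability. So the event has probability tending to one as $n\to\infty$, and Lemma 3 gives $\rho(V_j^m)\le\rho^\infty(U)$.

Letting $m\to\infty$ and then $j\to\infty$, we conclude that $\rho^\infty(U)=t$. By Lemma 4, $W=U\times N$ satisfies the second claim. ∎

Together with (1), the theorem determines the set of limits of the entropy redundancy.

**Corollary 11.** *The numbers that occur as $\lim_n r_{\rm ent}(W^n)$, for singular channels $W$ with finite mutual information, are exactly those in $[0,\log e]$. Channels on finite alphabets give a dense subset.*

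We note two consequences for BBRS. First, the channels in the first part of Theorem 10 have constant $g$. The quantised log-density ratio used in [3], [5] is then deterministic, so their redundancy does not come from describing it.

Second, bits-back coding, as modelled in Section II-C, cannot lower the limits we constructed for $r_{\rm len}$. Its optimal net redundancy on $(U\times N)^n$ lies between $\rho(U^n)$ and $r_{\rm len}((U\times N)^n)$, and these have the same limit. The same argument applies with $V_j$ in place of $U$.

## VI. Conclusion

The bound (1) cannot be refined by excluding any limiting value: each point of $[0,\log e]$ belongs to some singular channel on countable alphabets. The proof rests on the contrast between independent copies of the line channel, which share a single small loss, and adaptively composed copies, whose losses build up.

Our choice of tree depths is not explicit, and for finite alphabets we prove only density. It remains open whether finite channels attain every value, or even uncountably many. We have also not determined the exact limit for $\Lambda_q$ within (5), or which limits above $\log e$ are possible for $r_{\rm len}$.

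## Appendix A: Technical Details for Factors and Mixtures

*Proof of Lemma 2.* Let $(X,Y)\sim V$ and $(X',Y')\sim V'$, and let $g'$ and $B'_{x'}$ refer to $V'$. We turn any scheme $\sigma=(Z,f,\ell)$ for $V\times V'$ into a scheme for $V$ with no larger mass and no larger cost.

Use $Z^*=(Z,X')$ as common randomness. It is independent of $X$, and $Y$ is a function of $(X,Z^*)$. Define

$$
\ell^*(y,(z,x'))=\inf_{y'\in B'_{x'}}\big\{\ell((y,y'),z)-\log g'(y')\big\}.
$$

Since $X'$ and $Z$ are independent, (2) gives

$$
\mathbb E\sum_y2^{-\ell^*(y,Z^*)}\le\mathbb E\sum_{y,y'}\mathbf 1[y'\in B'_{X'}]\,g'(y')\,2^{-\ell((y,y'),Z)}=\kappa(\sigma).
$$

In particular, $\ell^*>-\infty$ almost surely. As $V'$ is admissible, $\ell^*$ takes values in $\mathbb D\cup\{\infty\}$. Finally, $Y'\in B'_{X'}$ almost surely, so

$$
\mathbb E[\ell^*(Y,Z^*)]-I(V)\le\mathbb E[\ell((Y,Y'),Z)]-I(V')-I(V)=c(\sigma).\qquad∎
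$$

*Proof of Lemma 3.* A scheme $\sigma$ for $W$ restricts, on inputs with label $i$, to a scheme $\sigma_i$ for $W_i$ with lengths $\ell_i(y,z)=\ell((i,y),z)+\log\pi_i$. Conversely, schemes $\sigma_i$ of mass at most one combine through the same formula into a scheme for $W$, using independent common randomness for each $i$. In both directions, $g(i,y)=g_i(y)/\pi_i$ gives

$$
\kappa(\sigma)=\sum_i\pi_i\kappa(\sigma_i),\qquad c(\sigma)=\sum_i\pi_ic(\sigma_i). \tag{15}
$$

Choosing each $\sigma_i$ nearly optimal proves the first claim.

For the second, let $\sigma$ have mass at most one and finite cost. By (15) and (3), $0<\kappa(\sigma_i)<\infty$ for each $i$. We build schemes $\sigma_i'$ for $V$.

- If $V$ is a factor of $W_i$, the preceding proof gives $\sigma'_i$ with $\kappa(\sigma_i')\le\kappa(\sigma_i)$ and $c(\sigma_i')\le c(\sigma_i)$.
- Otherwise, take a scheme for $V$ of mass at most one and cost at most $3$. It exists because $\rho(V)\le\log e+1$, by (1) and (4). Subtract $\lfloor\log\kappa(\sigma_i)\rfloor$ from all its lengths. The result has mass at most $\kappa(\sigma_i)$. Its cost is at most $4-\log\kappa(\sigma_i)$, which is at most $4+c(\sigma_i)$ by (3).

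Let the common randomness select $\sigma_i'$ with probability $\pi_i$. By (15), the resulting scheme for $V$ has mass at most one and cost at most $c(\sigma)+4p$. ∎

## Appendix B: From Schemes to Prefix-Free Codes

*Proof of Lemma 4.* By (4) and Lemma 2,
$$r((W\times N)^n)\ge\rho(W^n)\longrightarrow\rho^\infty(W).$$
For $\mathbb D=\mathbb R$, sending the $n$ noiseless bits unchanged shows that the inequality is an equality.

Now let $\mathbb D=\mathbb Z$, $n\ge4$ and $b=\lfloor n/4\rfloor$. We use the noiseless bits as the initial string of a bits-back code. Take a scheme $\sigma$ for $W^n$ of finite cost and mass at most one. Let $K(z)=\sum_y2^{-\ell(y,z)}$ denote its Kraft sum, which we update as the lengths change.

**Bounding the Kraft sum.** Whenever $K(z)>2^b$, add $\lceil\log K(z)\rceil-b$ to every length. By Markov's inequality, the expected increase is
$$\sum_{i\ge0}\mathbb P[K(Z)>2^{b+i}]\le2^{1-b}.$$
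Next, add one to every length with probability $2^{1-b}$, as decided by independent common randomness. The modified scheme has $K\le2^b$ and $\mathbb EK\le1-2^{-b}$, and its cost is at most $c(\sigma)+4\cdot2^{-b}$.

**Averaging over the noiseless bits.** Share independent copies $Z_u$ of the modified common randomness, one for each $u\in\{0,1\}^n$. On input $(x,u)$, output $(f(x,Z_u),u)$. This has the correct conditional law.

Assign $(y,u)$ the length $n+\ell(y,Z_u)$. The Kraft sum of these lengths is
$$\bar K=2^{-n}\sum_uK(Z_u)\le2^b.$$
It has mean at most $1-2^{-b}$ and variance at most $2^{b-n}$. Chebyshev's inequality gives $\mathbb P[\bar K>1]\le2^{3b-n}\le2^{-b}$. On this event, which both parties can recognise, add $b$ to every length.

The lengths now satisfy the Kraft inequality for almost every realisation of the common randomness. The finite ones are therefore nonnegative integers, and are the lengths of a prefix-free code. Taking the infimum over $\sigma$,

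$$
r_{\rm len}((W\times N)^n)\le\rho(W^n)+(b+4)2^{-b}.
$$

The last term vanishes as $n\to\infty$. ∎
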